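# Approximating min-max linear layouts via alternating envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A layout assigns each of $n$ items to one of $L$ given points on a line. We study layouts subject to hard constraints (lists of allowed points, and upper bounds on differences of positions) and to $K$ budgets. Each budget limits a nonnegative weighted sum of loads on points and crossings of gaps between points. Bandwidth, cutwidth and pathwidth are special cases.

We present a randomized quasi-polynomial time algorithm that, on a feasible instance, meets all hard constraints exactly and exceeds no budget by more than a factor polylogarithmic in $n$, $L$ and $K$. In polynomial time it achieves a factor of $O((nL)^\theta\log 2K)$, for every fixed $\theta>0$. The algorithm is based on a rounding scheme, *alternating envelopes*, for $s$-$t$ cuts with many cost functions.

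For bandwidth and cutwidth together, we obtain polylogarithmic factors in polynomial time. When the line is replaced by a tree, we show that it is NP-hard to approximate the longest edge within some polynomial factor, even if the load may be exceeded by the same factor.

## 1 Introduction

We are given a set $V$ of $n$ items and points $p_1<\dots<p_L$ on the line. *Gap* $i$ is the interval between $p_{i-1}$ and $p_i$. A *layout* is a mapping $\phi:V\to\{1,\dots,L\}$, not necessarily one-to-one. There are two kinds of requirements.

- *Hard constraints.* Every item has a list of allowed points. Every ordered pair has a bound $d(u,v)\in\mathbb R\cup\{\infty\}$, and we require $p_{\phi(v)}-p_{\phi(u)}\le d(u,v)$.
- *Budgets.* For $1\le k\le K$, with given nonnegative coefficients $a_k$ and $w_k$, we require
$$\sum_{v}a_k(v,\phi(v))+\sum_{u,v}\ \sum_{\phi(v)<i\le\phi(u)}w_k(u,v,i)\le 1 .$$

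An instance is *feasible* if some layout meets all requirements.

The classical examples concern *linear arrangements*, which are bijections from the vertices of a graph to $\{1,\dots,n\}$. The *bandwidth* of an arrangement is the length of its longest edge. Its *cutwidth* is the largest total weight of edges leaving a prefix. Its *vertex separation* is the largest number of vertices in a prefix that have a neighbor outside it, and the least vertex separation is the pathwidth.

Layouts can express any combination of these objectives. They also describe embeddings into a path whose lengths and capacities vary from place to place, and scheduling with time lags and several resources whose availability varies with time.

Feige [9] gave the first polylogarithmic approximation for bandwidth, using volume respecting embeddings. The ratio was later reduced to $\log^3n$, up to $\log\log n$ factors [6, 12]. Cutwidth and pathwidth are approximated by graph partitioning [13, 3], currently within $O(\log n)$ [2]. Vempala [21] treated the maximum and the total edge length together, in uniform grids. We know of no earlier polylogarithmic guarantee for bandwidth and cutwidth together, or for bandwidth with arbitrary lists and capacities.

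We present a randomized algorithm for the general problem. On a feasible instance it meets all hard constraints, and meets all budgets within a factor of $O(\log^{17}(nL)\log 2K)$. Its running time is $(nL)^{O(\log(nL)/\log\log(nL))}$ times a polynomial in the input size. For every fixed $\theta>0$, a factor of $O((nL)^\theta\log 2K)$ is achieved in polynomial time (Theorem 2). We do not improve the ratio for bandwidth alone.

The result follows from an algorithm for *min-max $s$-$t$ cut*: given $K$ nonnegative cost functions on the arcs of an $N$-vertex directed graph, find a cut whose largest cost is smallest. We approximate this problem within $O(\log^{17}N\log 2K)$ in quasi-polynomial time (Theorem 1). The earlier ratios that we know of are polynomial. Adding up the cost functions gives ratio $K$ [1]. Charikar, Gupta and Schwartz [4] obtained $O(\sqrt N)$ in the undirected special case where each vertex pays for its incident cut edges. Some power of the logarithm is unavoidable unless NP has randomized quasi-polynomial algorithms. This follows from the reductions of [10] for min-max cut and of [5] for bandwidth.

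Two further results complement these. Bandwidth and cutwidth can be approximated together within $O(\log^6n)$ and $O(\log^5n)$, respectively, in randomized polynomial time (Theorem 10). Unless P = NP, no comparable polynomial time result holds for embeddings into arbitrary trees (Theorem 12).

### 1.1 Overview

A layout is a cut in a graph whose vertices are the statements "$\phi(v)\ge i$". A linear program gives each statement $y$ a probability $P[y]$, and cutting at a random threshold meets every budget in expectation. As in [9], the difficulty is to pass from the expectation to the maximum. Feige does this with a random Lipschitz function whose values on distant vertices are nearly independent. In our setting the perturbation must respect the hard constraints exactly. Moreover, a single budget may charge many arcs that lie close together.

We use the Sherali–Adams relaxation [20], which assigns probabilities to short conjunctions $A$. We approximate the function $y\mapsto P[A,y]$ by a minimum of translates of the functions $(1+\epsilon)P[A,\bar z,y]$, one for each vertex $z$. Each of these is in turn approximated by a maximum of similar functions, in which a positive literal is added. We then continue to alternate. Every function in this construction respects the hard constraints, and so do minima and maxima of such functions.

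The main observation concerns a piece that attains these envelopes at $y$. After a minimum step, its conjunction is unlikely to hold together with $y$. After a maximum step, it is unlikely to hold together with $\bar y$. After both steps, the conjunction is therefore unlikely altogether. The relaxation then guarantees that the piece carries only a small part of *every* budget. We translate the pieces by independent random amounts, apply a Chernoff bound, and repeat at a smaller scale.

The envelopes are one-sided versions of McShane's extension formulas [15], and their alternation resembles Lasry–Lions regularization [11]. We break near ties by exponential shifts, following [18, 17]. Bounding the cost conditionally at every node of a recursion tree is the approach used by Li, Xu and Zhang [14] for min-max shortest paths. There the recursion splits a path at a middle vertex. The envelopes supply a substitute for this step in the case of cuts.

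### 1.2 Roadmap

Section 2 describes algorithm ENVELOPE. Section 3 develops the properties of alternating envelopes. Section 4 analyzes the algorithm and discusses arrangements and trees. Deferred proofs are in Section 5, and open questions are in Section 6.

### 1.3 Notation

We write $\log$ for logarithms in base 2 and $\ln$ for natural logarithms. In asymptotic bounds, sizes are assumed to exceed a suitable constant.

For a mapping of the vertices of a graph $G$ into a graph $H$, the *dilation* is the largest distance between the images of adjacent vertices. The *load* is the largest number of vertices with a common image.

## 2 The algorithm

A *cut instance* is a directed multigraph on $N$ vertices with a source $s$, a sink $t$, a set of *hard* arcs, and nonnegative arc costs $c^1,\dots,c^K$. A *cut* is a vertex set $S$ with $s\in S$ and $t\notin S$. It cuts the arcs $(u,v)$ with $u\in S$ and $v\notin S$, and it is *legal* if it cuts no hard arc. The instance is *feasible* if some legal cut has all $K$ costs at most 1.

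A layout instance becomes a cut instance with $N\le nL+2$, as follows. Vertex $(v,i)$ stands for "$\phi(v)\ge i$". Identify every $(v,1)$ with $s$ and every $(v,L+1)$ with $t$.

- Hard arcs $(v,i+1)\to(v,i)$ ensure that a legal cut describes a layout.
- The arc $(v,i)\to(v,i+1)$ is cut exactly when $\phi(v)=i$. It has costs $a_k(v,i)$, and it is hard if $i$ is not in the list of $v$.
- The arc $(u,i)\to(v,i)$ is cut exactly when $\phi(v)<i\le\phi(u)$. It has costs $w_k(u,v,i)$.
- The bound $d(u,v)$ is expressed by hard arcs $(v,i)\to(u,i')$ for $1\le i\le L$. Here $i'$ is the least index with $p_{i'}\ge p_i-d(u,v)$, or $L+1$ if there is none.

Legal cuts correspond exactly to layouts that meet the hard constraints, and their costs are the left hand sides of the budgets.

The algorithm has an integer parameter $m\ge1$. Set
$$\epsilon=\frac1{10m},\qquad \Lambda=\left\lceil\ln\frac{2N}{\epsilon}\right\rceil,\qquad R=\left\lceil\max\left(\frac{3\Lambda}{\epsilon^2},\ 2(4N)^{1/m}\right)\right\rceil,$$
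$$\gamma_j=\frac{1}{8R^{j}},\qquad b_j=(1+\epsilon)^j .$$
Note that $3\gamma_{j+1}\le\epsilon\gamma_j$ and that $b_m<2$. Each vertex $y$ gives two *literals*: $y$, meaning $y\in S$, and $\bar y$, meaning $y\notin S$. We abbreviate $P[A\cup\{y,\bar z\}]$ to $P[A,y,\bar z]$.

**Algorithm ENVELOPE:**

1. Find numbers $P[A]\ge0$, one for each set $A$ of at most $m+2$ literals, such that $P[\emptyset]=P[s]=1$, $P[t]=0$, $P[u,\bar v]=0$ for every hard arc $(u,v)$, and
$$P[A]=P[A,y]+P[A,\bar y]\qquad\text{for } |A|\le m+1\text{ and all }y,\tag{1}$$
$$\sum_{e=(u,v)}c^k_e\,P[A,u,\bar v]\le P[A]\qquad\text{for } |A|\le m\text{ and all }k.\tag{2}$$
If there is no solution, report that the instance is infeasible.

2. Form a tree with levels $0,\dots,m$, in which every internal node $\alpha$ has a child $\alpha z$ for each vertex $z$. Internal nodes on even levels are *min nodes*, and those on odd levels are *max nodes*. Put $A_{\rm root}=\emptyset$. For an internal node $\alpha$ on level $j$ define
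$$\begin{array}{lll}\text{min node:}&A_{\alpha z}=A_\alpha\cup\{\bar z\},&D_\alpha(y,z)=b_j\big(P[A_\alpha,z,\bar y]+\epsilon P[A_\alpha,\bar z,y]\big),\\[3pt] \text{max node:}&A_{\alpha z}=A_\alpha\cup\{z\},&D_\alpha(y,z)=b_j\big(P[A_\alpha,\bar z,y]+\epsilon P[A_\alpha,z,\bar y]\big).\end{array}$$

3. Do the following independently for each internal node $\alpha$, say on level $j$. Draw independent exponential *shifts* $\eta_{\alpha,z}$ with mean $3\gamma_{j+1}/\epsilon$. Call the child $\alpha z$ *competitive for $y$* if
$$D_\alpha(y,z)-\eta_{\alpha,z}\le\min_{z'}\big(D_\alpha(y,z')-\eta_{\alpha,z'}\big)+3\gamma_{j+1}.$$
Redraw all the shifts of $\alpha$ until each is at most $\epsilon\gamma_j$ and no vertex has more than $\Lambda$ competitive children. Then draw $\xi_\alpha$ uniformly from $[-\gamma_j,\gamma_j]$.

4. Compute *estimates* from the top down. Put $\ell_{\rm root}(y)=P[y]-1/2$, and for $\alpha$ on level $j$ put
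$$\ell_{\alpha z}(y)=\begin{cases}\ell_\alpha(z)+\xi_\alpha+b_{j+1}P[A_\alpha,\bar z,y]-\eta_{\alpha,z}&\text{at a min node,}\\ \ell_\alpha(z)+\xi_\alpha-b_{j+1}P[A_\alpha,z,\bar y]+\eta_{\alpha,z}&\text{at a max node.}\end{cases}$$

5. Compute *values* from the bottom up. At a leaf, $f_\alpha=\ell_\alpha$. At a min node, $f_\alpha(y)=\min_zf_{\alpha z}(y)$. At a max node, $f_\alpha(y)=\max_zf_{\alpha z}(y)$.

6. Output $S=\{y:f_{\rm root}(y)\ge0\}$.

The expected running time is $N^{O(m)}$ times a polynomial in the input size. We use real random variables for convenience. The outcome depends on $N^{O(m)}$ comparisons of variables with density $O(1/\gamma_m)$, so $O(m\log(NR))$ bits of precision suffice.

**Theorem 1** *On a feasible cut instance, algorithm ENVELOPE outputs a legal cut. With probability at least $1/2$, all $K$ costs of this cut are $O(m^4R^4\Lambda\ln(4mK))$. In particular, the costs are $O(\log^{17}N\log 2K)$ for $m=\lceil\log N/\log\log N\rceil$. For each fixed $\theta>0$, they are $O(N^\theta\log 2K)$ for a suitable constant $m$.*

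Theorem 1 is proved in Section 4. A search over a common scaling of the costs turns it into an approximation algorithm for min-max $s$-$t$ cut. By the reduction above, it also gives our result on layouts.

**Theorem 2** *Given a feasible layout instance, a randomized algorithm finds, with probability at least $1/2$, a layout that meets all hard constraints and meets every budget within a factor of $O(\log^{17}(nL)\log 2K)$. Its running time is $(nL)^{O(\log(nL)/\log\log(nL))}$ times a polynomial in the input size. For each fixed $\theta>0$, a factor of $O((nL)^\theta\log 2K)$ is achieved in polynomial time.*

## 3 Alternating envelopes

### 3.1 Local probabilities

On a feasible instance, step 1 has a solution. Take a legal cut with all costs at most 1. Let $P[A]$ be 1 if this cut satisfies all literals of $A$, and 0 otherwise.

From now on $P$ is an arbitrary solution. By (1), adding literals to $A$ cannot increase $P[A]$. For $|A|\le m$, equation (1) also gives $P[A,y,\bar y]=0$ and
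$$P[A,y]-P[A,z]=P[A,y,\bar z]-P[A,z,\bar y].\tag{3}$$
In particular, $D_\alpha(y,z)\ge0$ and $D_\alpha(y,y)=0$. The shifts on level $j$ lie in $[0,\epsilon\gamma_j]$, and hence
$$-\epsilon\gamma_j\le\min_z\big(D_\alpha(y,z)-\eta_{\alpha,z}\big)\le0.\tag{4}$$

The *length* of an arc $e=(u,v)$ at node $\alpha$ is $\delta_\alpha(e)=P[A_\alpha,u,\bar v]$. Lengths do not increase as one goes down the tree.

### 3.2 Estimates and values

**Lemma 3** *For a node $\alpha$ on level $j$, the difference $\ell_\alpha(y)-b_jP[A_\alpha,y]$ does not depend on $y$. If $\alpha$ is internal, then*
$$\ell_{\alpha z}(y)=\ell_\alpha(y)+\xi_\alpha\pm\big(D_\alpha(y,z)-\eta_{\alpha,z}\big),\tag{5}$$
*with the plus sign at min nodes and the minus sign at max nodes.*

**Proof:** The first statement is immediate for the root and for children of min nodes. For children of max nodes, use $P[A_\alpha,z,\bar y]=P[A_\alpha,z]-P[A_\alpha,z,y]$. By the first statement and (3),
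$$\ell_\alpha(z)=\ell_\alpha(y)+b_j\big(P[A_\alpha,z,\bar y]-P[A_\alpha,\bar z,y]\big).$$
Substituting this in step 4, with $b_{j+1}=b_j+\epsilon b_j$, gives (5). □

By (5), a child is competitive for $y$ exactly when its estimate at $y$ is within $3\gamma_{j+1}$ of the *best* estimate of a child. Best means smallest at a min node and largest at a max node.

**Lemma 4** *For every node $\alpha$ on level $j$:*

1. *$|f_\alpha(y)-\ell_\alpha(y)|\le(1+2\epsilon)\gamma_j$ for every vertex $y$.*
2. *$f_\alpha(u)-f_\alpha(v)\le2\delta_\alpha(e)$ for every arc $e=(u,v)$.*

**Proof:** Part 1 is proved by induction from the leaves, where it is trivial. By (4) and (5), the best estimate of a child at $y$ is within $(1+\epsilon)\gamma_j$ of $\ell_\alpha(y)$. By induction it is within $(1+2\epsilon)\gamma_{j+1}\le\epsilon\gamma_j$ of $f_\alpha(y)$.

For part 2, let $\beta$ be a leaf in the subtree of $\alpha$. Lemma 3 and (3) give
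$$f_\beta(u)-f_\beta(v)\le b_m\delta_\beta(e)\le2\delta_\alpha(e).$$
The inequality $f(u)\le f(v)+2\delta_\alpha(e)$ is preserved under minima and maxima of functions. □

It follows that the output is always a legal cut. The estimates of $s$ and $t$ at the root are $1/2$ and $-1/2$, so part 1 gives $s\in S$ and $t\notin S$. Hard arcs have length zero, so by part 2 they are not cut.

### 3.3 Live nodes

Near ties are rare, because of the shifts.

**Lemma 5** *Each drawing of the shifts in step 3 is accepted with probability at least $1-\epsilon$. For the accepted shifts and any fixed vertex $y$, the expected number of competitive children is at most $(1-\epsilon)^{-2}$.*

The proof of Lemma 5 is in Section 5.1. We now single out the nodes at which the fate of a vertex is still undecided.

**Definition 1** *The root is* live *for every vertex. A node $\alpha z$ on level $j+1$ is* live for $y$ *if $\alpha$ is live for $y$, the child $\alpha z$ is competitive for $y$, and $|\ell_{\alpha z}(y)|\le(1+3\epsilon)\gamma_{j+1}$.*

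Let $\mathcal F_j$ denote the random choices at nodes on levels below $j$, that is, on levels $0,\dots,j-1$. They determine the estimates on level $j$, and which nodes on level $j$ are live for which vertices.

**Lemma 6** *Condition on $\mathcal F_j$, and let $\alpha$ be a node on level $j<m$ that is live for $y$. The number of its children that are live for $y$ is at most $\Lambda$, and has expectation at most $(1+8\epsilon)/R$.*

**Proof:** The shifts determine the competitive children, and there are at most $\Lambda$ of them. Given the shifts, $\ell_{\alpha z}(y)$ is uniform on an interval of length $2\gamma_j$. Hence each competitive child is live with probability at most $(1+3\epsilon)/R$. Now apply Lemma 5, noting that $(1+3\epsilon)(1-\epsilon)^{-2}\le1+8\epsilon$ for $\epsilon\le1/10$. □

The next lemma is the reason for alternating minima and maxima.

**Lemma 7** *If a node $\alpha$ on level $j$ is live for some vertex, then $P[A_\alpha]\le4R^2\gamma_j$.*

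**Proof:** For $j\le1$ the bound exceeds 1. Let $j\ge2$, and let $\alpha$ be live for $y$. Consider one of the last two steps on the path from the root to $\alpha$. It leads from a node $\beta$ on level $i\in\{j-2,j-1\}$ to a child $\beta z$ that is competitive for $y$. By (4),
$$D_\beta(y,z)\le\eta_{\beta,z}+3\gamma_{i+1}\le2\epsilon\gamma_i .$$

If $\beta$ is a min node, then $D_\beta(y,z)\ge\epsilon P[A_{\beta z},y]\ge\epsilon P[A_\alpha,y]$.

If $\beta$ is a max node, then $D_\beta(y,z)\ge\epsilon P[A_{\beta z},\bar y]\ge\epsilon P[A_\alpha,\bar y]$.

One of the two steps is of each kind. Therefore
$$P[A_\alpha]=P[A_\alpha,y]+P[A_\alpha,\bar y]\le2\gamma_{j-2}+2\gamma_{j-1}\le4R^2\gamma_j .\qquad\square$$

### 3.4 Cut arcs are long somewhere

**Lemma 8** *Suppose that $S$ cuts the arc $e=(u,v)$ and that no leaf is live for $u$. Then some node $\alpha$, on a level $j<m$, is live for $u$ and has $\delta_\alpha(e)>\epsilon\gamma_{j+1}/2$.*

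**Proof:** There is a path $\alpha_0,\dots,\alpha_m$ from the root to a leaf with $f_{\alpha_j}(u)\ge0>f_{\alpha_j}(v)$ for all $j$. To construct it, move from a min node to a child that attains the minimum at $v$, and from a max node to a child that attains the maximum at $u$.

Suppose that $j<m$, that $\alpha_j$ is live for $u$, and that $\delta_{\alpha_j}(e)\le\epsilon\gamma_{j+1}/2$. We show that $\alpha_{j+1}$ is live for $u$. Since the root is live and $\alpha_m$ is not, this proves the lemma.

By part 2 of Lemma 4, both $f_{\alpha_j}(u)$ and $f_{\alpha_{j+1}}(u)$ lie in $[0,\epsilon\gamma_{j+1}]$. Part 1 then gives $|\ell_{\alpha_{j+1}}(u)|\le(1+3\epsilon)\gamma_{j+1}$.

Part 1 also shows that the best estimate at $u$ of a child of $\alpha_j$ is within $(1+2\epsilon)\gamma_{j+1}$ of $f_{\alpha_j}(u)$. This best estimate is therefore within $(2+5\epsilon)\gamma_{j+1}\le3\gamma_{j+1}$ of $\ell_{\alpha_{j+1}}(u)$. So $\alpha_{j+1}$ is competitive for $u$, and hence live. □

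## 4 Analysis of algorithm ENVELOPE

**Proof: (Theorem 1.)** We have seen that step 1 succeeds and that the output is legal. By Lemma 6, the expected number of pairs of a vertex and a leaf live for it is at most $N(2/R)^m\le1/4$. Hence with probability at least $3/4$ there is no such pair.

Fix one cost function $c$. For $0\le j<m$ define
$$M_j=\frac1{\gamma_j}\sum_{\alpha\text{ on level }j}\ \ \sum_{\substack{e=(u,v)\\ \alpha\text{ live for }u}}c_e\,\delta_\alpha(e).$$
If there are no live leaves, then by Lemma 8 every cut arc $e$ contributes at least $c_e\epsilon/(2R)$ to some $M_j$. In that case
$$\text{cost of }S\ \le\ \frac{2R}{\epsilon}\sum_{j<m}M_j.\tag{6}$$

It remains to bound the $M_j$. By (2), $M_0\le8$. Let $j+1<m$ and condition on $\mathcal F_j$. For a node $\alpha$ on level $j$, let $\nu_\alpha(u)$ be the number of its children that are live for $u$, and put
$$X_\alpha=\frac1{\gamma_{j+1}}\sum_{e=(u,v)}c_e\,\delta_\alpha(e)\,\nu_\alpha(u).$$
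These variables have the following properties.

1. $M_{j+1}\le\sum_\alpha X_\alpha$, because lengths do not increase down the tree.
2. The $X_\alpha$ are independent, because $X_\alpha$ depends only on the random choices at $\alpha$.
3. $\mu=E\big[\sum_\alpha X_\alpha\big]\le(1+8\epsilon)M_j$, by Lemma 6.
4. $0\le X_\alpha\le Q$, where $Q=4\Lambda R^3$. Indeed, $X_\alpha=0$ unless $\alpha$ is live for some vertex. If it is, then Lemma 6, constraint (2) and Lemma 7 give $X_\alpha\le\Lambda P[A_\alpha]/\gamma_{j+1}\le4\Lambda R^3$.

By convexity,
$$E\big[e^{\epsilon X_\alpha/Q}\big]\le1+(e^\epsilon-1)\frac{E[X_\alpha]}Q\le\exp\left(\frac{\epsilon(1+\epsilon)E[X_\alpha]}Q\right).$$
Let $\tau=\ln(4mK)$. By independence and Markov's inequality, $\sum_\alpha X_\alpha\le(1+\epsilon)\mu+Q\tau/\epsilon$, except with probability $e^{-\tau}$. Since $(1+\epsilon)(1+8\epsilon)\le1+10\epsilon=1+1/m$, this gives
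$$M_{j+1}\le\left(1+\frac1m\right)M_j+\frac{Q\tau}\epsilon .$$

With probability at least $3/4$, this inequality holds for all levels and all $K$ cost functions. Then every $M_j$ is at most $3(8+mQ\tau/\epsilon)=O(m^2Q\tau)$. By (6), with probability at least $1/2$ all costs are
$$O(m^4RQ\tau)=O(m^4R^4\Lambda\tau).$$

For $m=\lceil\log N/\log\log N\rceil$ we have $\Lambda=O(\log N)$, $R=O(\log^3N)$ and $m^4\tau=O(\log^4N\log2K)$. For constant $m$ we have $R=O(N^{1/m})$, and any $m>4/\theta$ gives the last assertion. □

### 4.1 Several objectives for one arrangement

For linear arrangements, overload can be removed by breaking ties.

**Corollary 9** *Let $G$ be an $n$-vertex graph with nonnegative edge weights and a partial order on its vertices. Let $B,W\ge1$ and $C>0$ be given. Suppose that some arrangement extending the order has bandwidth at most $B$, cutwidth at most $C$ and vertex separation at most $W$. Then an arrangement that extends the order and meets all three bounds within a factor of $O(\log^{18}n)$ can be found in randomized quasi-polynomial time.*

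**Proof:** Take the points $1,\dots,n$. The items are the vertices, together with an auxiliary item $v'$ for each vertex $v$. The hard constraints are $|\phi(u)-\phi(v)|\le B$ on edges, $\phi(u)\le\phi(v)$ when $u$ precedes $v$, and $\phi(u)\le\phi(v')$ when $u$ is $v$ or a neighbor of $v$. There are four budgets for each $i$:

- At most one vertex is placed at $i$.
- The vertices at $i$ have total weighted degree at most $2C$.
- The edges crossing gap $i$ have weight at most $C$.
- At most $W$ vertices $v$ have $\phi(v)<i\le\phi(v')$.

The assumed arrangement is feasible, with $v'$ placed at the last of $v$ and its neighbors. Apply Theorem 2, which loses a factor $\rho=O(\log^{18}n)$. Sort the vertices by $\phi$, breaking ties consistently with the order.

The bandwidth is at most $\rho(B+1)$. Consider a prefix whose last vertex is placed at $i$. An edge leaving it has an endpoint at $i$ or crosses gap $i$, so the cutwidth is at most $3\rho C$. A vertex $v$ of the prefix with a neighbor outside it is placed at $i$ or has $\phi(v)<i\le\phi(v')$. So the vertex separation is at most $\rho(W+1)$. □

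For bandwidth and cutwidth without a partial order, a method closer to that of [9] runs in polynomial time.

**Theorem 10** *Suppose that an $n$-vertex graph with nonnegative edge weights has an arrangement with bandwidth at most $B$ and cutwidth at most $C$, for given $B\ge1$ and $C>0$. Then an arrangement with bandwidth $O(B\log^6n)$ and cutwidth $O(C\log^5n)$ can be found in randomized polynomial time.*

The proof of Theorem 10 is in Section 5.2.

### 4.2 Lines versus trees

Bandwidth is the least dilation of a one-to-one mapping into a path. Theorem 2 allows more general hosts. By a *caterpillar* we mean a path, called the spine, with any number of leaves attached to each of its vertices.

**Corollary 11** *If a graph has a one-to-one mapping of dilation $B$ into a given $n$-vertex caterpillar, then a mapping with dilation at most $B+2$ and load $O(\log^{18}n)$ can be found in randomized quasi-polynomial time.*

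**Proof:** Give each spine vertex a capacity of one plus the number of its leaves. Projecting the assumed mapping onto the spine meets these capacities with dilation at most $B$. Apply Theorem 2, and distribute the items at each spine vertex evenly over that vertex and its leaves. □

General trees behave differently.

**Theorem 12** *There is a constant $c>0$ for which it is NP-hard to distinguish the following cases, given a graph $G$ and a tree $H$ with at most $n$ vertices each.*

1. *Some one-to-one mapping of $G$ into $H$ has dilation at most 3.*
2. *Every mapping of $G$ into $H$ has dilation or load greater than $n^c$.*

The proof of Theorem 12 is in Section 5.3.

## 5 Proofs

### 5.1 Near ties

The following argument is the one used for exponential shifts in [17].

**Proof: (Lemma 5.)** Let $T=3\gamma_{j+1}/\epsilon$ be the mean of the shifts, and fix $y$. Let $\nu$ be the number of competitive children in one drawing. Thus $\nu$ counts the *scores* $\eta_{\alpha,z}-D_\alpha(y,z)$ that are within $\epsilon T$ of the largest score.

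For $1\le i<N$, condition on which $i$ vertices have the largest scores, and on the values of all other scores. Let $x$ be the largest of these other scores. The top $i$ scores are now independent, each conditioned to exceed $x$. Since the exponential distribution is memoryless, each of them is at most $x+\epsilon T$ with probability at most $1-e^{-\epsilon}\le\epsilon$. Hence $\Pr[\nu>i]\le\epsilon^i$, and $E[\nu]\le1/(1-\epsilon)$.

The choice of $R$ gives $\epsilon\gamma_j\ge\Lambda T$. A drawing is therefore rejected with probability at most
$$Ne^{-\Lambda}+N\epsilon^\Lambda\le2Ne^{-\Lambda}\le\epsilon .$$
Conditioning on acceptance increases $E[\nu]$ by a factor of at most $1/(1-\epsilon)$. □

### 5.2 Bandwidth and cutwidth in polynomial time

We first find mappings that each spread out part of the graph, and then merge them. Let $\kappa$ be a sufficiently large constant times $\log n$. Call $g:V\to\{0,\dots,n\}$ *tame* if every edge has length at most $\kappa B$ under $g$, and every gap is crossed by edges of total weight at most $\kappa C$.

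**Lemma 13** *Under the assumption of Theorem 10, for every $U\subseteq V$ one can find in randomized polynomial time a tame mapping that takes at least $|U|/4$ distinct values on $U$.*

**Proof:** If $|U|\le4$, take a constant mapping. Otherwise, find a pseudometric $\Delta$ on $V$ such that:

- $\Delta(u,v)\le B$ for every edge $uv$.
- $\sum_{uv}w_{uv}\Delta(u,v)\le C|U|$, where $w$ denotes the edge weights.
- $\sum_{u\in T}\Delta(u,v)\ge|T|^2/4$ for all $v\in U$ and $T\subseteq U\setminus\{v\}$.

The last constraints are spreading constraints [7], and they can be separated by sorting. The program is feasible: take $\Delta(u,v)=|h(u)-h(v)|$, where $h(v)$ counts the members of $U$ at or before $v$ in the assumed arrangement. In any solution, every set of $q+1$ members of $U$ has diameter at least $q/4$.

Mendel and Naor [16] show that for $0<\theta<1$, an $r$-point metric space has a subset of at least $r^{1-\theta}$ points that embeds in an ultrametric with distortion $O(1/\theta)$. The subset and the ultrametric can be found in randomized polynomial time. With $\theta=1/\log|U|$ we obtain $U'\subseteq U$ with $|U'|\ge|U|/2$, and an ultrametric $\Delta'$ on $U'$ with $\Delta\le\Delta'\le O(\log n)\Delta$.

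Number $U'$ so that every ball of $\Delta'$ is an interval. If the numbers of $u$ and $v$ differ by $q$, then the $q+1$ points from $u$ to $v$ have diameter at most $\Delta'(u,v)$. Hence $q\le4\Delta'(u,v)$, and the numbering is $\lambda$-Lipschitz with respect to $\Delta$, where $\lambda=O(\log n)$. Extend it to a $\lambda$-Lipschitz function $h':V\to[1,|U'|]$ by McShane's formula [15] and truncation.

By averaging, there is $x\in[0,1)$ for which $\lfloor h'+x\rfloor$ has total weighted edge length at most $\lambda C|U|$. This mapping is one-to-one on $U'$, and its edges have length at most $\lambda B+1$. At most $|U|/4$ gaps are crossed by weight more than $4\lambda C$. Contracting these gaps gives a tame mapping with at least $|U'|-|U|/4\ge|U|/4$ distinct values on $U$. □

For merging we use a random reparametrization of the line. For each dyadic interval $I=\{a2^i+1,\dots,(a+1)2^i\}\subseteq\{1,\dots,n\}$, draw $\zeta_I$ independently and uniformly from $[0,1]$. Put
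$$F(x)=\sum_I\zeta_I\,|I\cap\{1,\dots,x\}|\qquad(0\le x\le n).$$
Then $0\le F(x)-F(x-1)\le J$, where $J=1+\log n$. The next lemma is the $k$th moment argument of [9]. For points on a line, Feige's tree volume is the product of the consecutive distances.

**Lemma 14** *Let $\mu$ be a finitely supported measure on $\{0,\dots,n\}\times\mathbb R$ that gives each column $\{x\}\times\mathbb R$ mass at most 1, and let $r\ge1$. With probability at least $1-n^{-10}$, the mass $Z$ of the points $(x,y)$ with $|F(x)-y|\le r$ is $O(r\log^2n)$.*

**Proof:** Consider $k$ points with $x_1\le\dots\le x_k$. If all are counted in $Z$, then each increment $F(x_{i+1})-F(x_i)$ lies in a prescribed interval of length $4r$.

When $x_i<x_{i+1}$, choose a dyadic interval inside $\{x_i+1,\dots,x_{i+1}\}$ of size at least $(x_{i+1}-x_i)/4$. Its variable $\zeta_I$ affects only this increment. Conditioning on the variables that were not chosen, we see that all $k$ points are counted with probability at most
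$$\prod_{i:\,x_i<x_{i+1}}\frac{16r}{x_{i+1}-x_i}.$$
Summing over $k$-tuples gives
$$E[Z^k]\le k!\,(n+1)\big(1+16r(1+\ln n)\big)^{k-1}.$$
Take $k=\lceil12\log n\rceil$ and apply Markov's inequality. □

**Proof: (Theorem 10.)** Repeated use of Lemma 13 gives tame mappings $g_1,\dots,g_q$, with $q=O(\log n)$, and a partition $V_1,\dots,V_q$ of $V$ such that $g_i$ is one-to-one on $V_i$. Let $F_1,\dots,F_q$ be independent copies of $F$. Put
$$g=(g_1,\dots,g_q),\qquad\Phi(x)=\sum_iF_i(x_i),\qquad f(v)=\Phi(g(v)),$$
and sort the vertices by $f$.

Below we apply Lemma 14 twice for each $i$ and each integer $t\in[0,qJn]$, conditioning on all $F_j$ with $j\ne i$. With probability $1-o(1)$, all these applications succeed.

For $v\in V_i$, put unit mass at $\big(g_i(v),\ t-\sum_{j\ne i}F_j(g_j(v))\big)$. Lemma 14 with $r=1$ shows that $O(\log^2n)$ vertices of $V_i$ have $|f(v)-t|\le1$. So every unit interval receives $O(\log^3n)$ vertices. Across an edge, $f$ changes by at most $qJ\kappa B=O(B\log^3n)$. Hence the bandwidth is $O(B\log^6n)$.

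For each edge $uv$, fix in advance a shortest path from $g(u)$ to $g(v)$ in the lattice $\mathbb Z^q$. For each step of this path in direction $i$, with upper endpoint $x$, put mass $w_{uv}/(\kappa C)$ at $\big(x_i,\ t-\sum_{j\ne i}F_j(x_j)\big)$. Each column has mass at most 1, because $g_i$ is tame. Apply Lemma 14 with $r=J+1$ and sum over $i$. The edges that have a step with $|\Phi(x)-t|\le J+1$ have total weight
$$O(q\kappa CJ\log^2n)=O(C\log^5n).$$

Now consider a prefix whose last vertex has value $\tau$. Every edge $uv$ leaving it satisfies $f(u)\le\tau\le f(v)$. If $g(u)\ne g(v)$, then its path has a step as above with $t=\lfloor\tau\rfloor$. Otherwise, both endpoints are among the $O(\log^3n)$ vertices of value $\tau$, each of which has weighted degree at most $2C$. Hence the cutwidth is $O(C\log^5n)$. □

### 5.3 Hardness for trees

The first part of the reduction is in the spirit of the hardness of list homomorphisms to reflexive non-interval graphs [8]. The second part enforces the lists by load alone.

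**Proof: (Theorem 12.)** We reduce from positive one-in-three satisfiability [19]. Let $g$ be a sufficiently large upper bound on the numbers of variables and clauses.

*The core.* Let $Y$ consist of three paths of length $g^3$ that share one end. Call their other ends $a,b,c$. For $x\in\{a,b,c\}$, let $Q_x$ consist of $x$ and the path between the other two ends. Note that $x$ is at distance $g^3$ from the rest of $Q_x$. We use seven lists, numbered $1,\dots,7$: the three sets $Q_x$, the three pairs of ends, and $\{a,b,c\}$.

*The skeleton.* An *$x$-link* is a path of length $2g^3$ whose internal vertices have list $Q_x$.

For each variable $v$, take vertices $v_1,v_2,v_3,v_4$ with lists $\{a,b\},\{b,c\},\{a,c\},\{a,b\}$. Join them in this order by a $b$-link, a $c$-link and an $a$-link.

For each clause $(u,v,w)$, take a vertex with list $\{a,b,c\}$. Join it to $u_1$ by an $a$-link, to $v_4$ by a $b$-link, and to $w_2$ by a $c$-link.

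An assignment of the variable and clause vertices to their lists is *consistent* if, for every $x$-link, either both or neither of its endpoints go to $x$. The consistent choices for $(v_1,v_2,v_3,v_4)$ are $(a,c,c,b)$, read as true, and $(b,b,a,a)$, read as false. A clause vertex can then be assigned consistently exactly when one of its three variables is true and the other two are false.

So consistent assignments correspond to solutions of the formula. Each of them extends along the links to a mapping into $Y$ that respects the lists and has dilation at most 1.

*Enforcing the lists.* Put $M=g^5$ and $Z=g^{12}$. Both $Y$ and the skeleton have at most $M$ vertices. A *broom of type $i$* is a path of length $3g$ whose far end, the *hub*, carries $Z^{30-i}$ leaves.

To obtain $G$, attach $Z^{2i}$ brooms of type $i$ to each skeleton vertex with list $i$. To obtain $H$, attach $MZ^{2i}$ brooms of type $i$ to each vertex of $Y$ in list $i$, for every $i$. Also attach $M$ spare leaves to each vertex of $Y$. Both graphs have $g^{O(1)}$ vertices, so $g\ge n^{\Omega(1)}$.

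Suppose that the formula has a solution. Take the corresponding mapping into $Y$. Send the skeleton vertices to distinct spare leaves at their images, and their brooms to distinct brooms of the same type at these images. The resulting mapping is one-to-one and has dilation at most 3.

Conversely, suppose that a mapping has dilation and load at most $g$. At most $Z^{15}$ vertices of $H$ are not leaves of brooms. A ball of radius $g$ in $H$ meets the leaves of at most one broom.

Consider a broom of type $i$ in $G$. Its leaves are mapped into the ball of radius $g$ around the image of its hub. This ball must therefore have at least
$$Z^{30-i}/g>Z^{15}+Z^{29-i}$$
vertices, so it meets the leaves of a broom of $H$ of type at most $i$. At most $gZ^{15}$ of our leaves are mapped elsewhere, so the leaves of this broom receive at least half of them.

Now consider a skeleton vertex with list $i$. Its brooms have $Z^{30+i}$ leaves in all, whereas the brooms of $H$ of types below $i$ have at most $2M^2Z^{29+i}$ leaves. If all its brooms went to types below $i$, the load would be at least $Z/(4M^2)>g$. Hence one of its hubs is mapped within distance $g$ of a leaf of a broom of type $i$. The skeleton vertex itself is then mapped within distance $3g^2+4g+1\le4g^2$ of its list.

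Move each skeleton vertex to a nearest member of its list. Adjacent skeleton vertices are now at distance at most $8g^2+g<g^3$. Along an $x$-link, therefore, either all vertices are at $x$ or none is. The assignment is consistent, and the formula has a solution. □

## 6 Discussion

Volume respecting embeddings control the worst edge of an arrangement by exploiting the geometry of the input graph. Alternating envelopes obtain the necessary independence from a relaxation instead. This makes them insensitive to where the lists, capacities and costs are located. The price is a larger running time and a larger power of the logarithm. Several questions remain.

- Can the polylogarithmic factor in Theorem 1 be achieved in polynomial time? The expected number of live nodes is polynomial, but our linear program describes the whole tree.
- What is the best power of the logarithm for min-max $s$-$t$ cut? We made no attempt to optimize the exponent 17. Most of it comes from the ratio $R$ between consecutive scales.
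- Which families of trees admit polylogarithmic dilation and load factors? Caterpillars do, in quasi-polynomial time. The trees in Theorem 12 already have bounded pathwidth.
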